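# Sharp Worst-Case Efficiency Limits for Prequential Scoring Rule Minimization with Finitely Many Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative network can be trained for probabilistic forecasting by summing a proper scoring rule along a time series, provided the rule has an unbiased estimate from $m$ forecast draws. This method is known to be consistent. We determine how efficient the choice of rule can make it. We consider one-parameter models of $d$-dimensional, conditionally Gaussian series whose mean and covariance switch with the previous state, with covariance eigenvalues in $[1/\kappa,1]$. The same rule is used at every step, and it is judged by its worst-case asymptotic variance relative to maximum likelihood.

For a parameter of the conditional mean, $m=2$ and $d\ge4$, the optimum is exactly $(\kappa+1)^2/(4\kappa)$, the value for least squares. Hence no energy, kernel, variogram or patched score has a better guarantee than regression. For every fixed $m$, the optimum tends to the same value as $d\to\infty$. For a parameter that perturbs the $r$-th Hermite coefficient of the innovations, and fixed $2\le m\le d$, the optimum has order $\kappa^{\min\{r,(d+1-m)/2\}}$, divided by $\log\kappa$ when the two exponents coincide. For $m>d$ it is bounded in $\kappa$. A score built from volumes of random simplices attains these orders. The lower bounds assume no smoothness, boundedness or invariance of the rule.

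## 1 Introduction

The uncertainty of a forecast depends on the state from which it is issued. In weather prediction, both the size of the forecast error and the directions in which it is large change from day to day. Maximum likelihood exploits this, because it gives more weight to the times and directions at which the forecast is sharp. A generative network, however, provides draws and no likelihood.

Pacchiardi et al. (2024) train such networks by minimizing a *prequential* score, the sum over time of a proper Scoring Rule (SR) evaluated at each forecast and its outcome. No adversary is needed when the SR is an expectation over finitely many forecast draws. They prove consistency for dependent data, design SRs for spatial fields, and report good performance with as few as two or three draws per forecast.

Consistency does not say how long the training record must be. One may hope that a better kernel, a better system of patches, or a score that compares several draws at once would come close to the efficiency of maximum likelihood. We find the limits of this approach by optimizing over *all* proper SRs that can be estimated from $m$ draws. We work with well-specified, one-parameter, regime-switching models that are conditionally Gaussian at the true parameter. Our contributions are:

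- For the conditional mean in dimension $d\ge4$, we prove that least squares has exactly the best worst-case efficiency among two-draw SRs. This class contains every SR used by Pacchiardi et al. (2024). The statement fails for $d\le3$.
- We prove that no fixed number of draws improves on the worst case of least squares in the limit $d\to\infty$. For $d\ge 3m-2$, the gain is at most a factor $(m-1)^2$.
- For every fixed $m$ and $d$, we find the exact order of the worst-case loss as the range $\kappa$ of the conditional variances grows. The result covers the mean, the variance and every higher Hermite coefficient.
- We construct an $m$-draw SR, independent of $\kappa$, that attains all these orders.

Sec. 2 recalls scoring rules and prequential training. Sec. 3 defines the efficiency criterion and states the results. Sec. 4 discusses related works, Sec. 5 gives examples, and Sec. 6 concludes. All proofs are in Appendix A.

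*Notation:* $|\cdot|$ is the Euclidean norm, $e_1$ is the first basis vector, and $\varphi_d$ is the standard Gaussian density on $\mathbb R^d$. Symmetric matrices are compared in the positive semidefinite order. The polynomials $h_r$ are the orthonormal Hermite polynomials, so that $h_1(z)=z$ and $h_2(z)=(z^2-1)/\sqrt2$. We identify measures with their densities.

## 2 Background

### 2.1 Scoring rules estimated from draws

Let $\mathcal G$ be the space of signed densities $\nu$ on $\mathbb R^d$ with $|\nu(x)|\le Ce^{-c|x|^2}$ for some $C,c>0$. Let $\mathcal P$ be the set of probability densities in $\mathcal G$. A function is *Gaussian-integrable* if it is integrable against $e^{-c|x|^2}$ for every $c>0$.

An SR assigns a penalty $S(P,y)$ to a forecast $P$ and an outcome $y$. Write $S(P,Q)=\mathbb E_{Y\sim Q}S(P,Y)$. The SR is *proper* if $S(Q,Q)\le S(P,Q)$ for all $P,Q\in\mathcal P$, and *strictly proper* if equality forces $P=Q$ (Gneiting and Raftery, 2007).

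**Definition 1.** For $m\ge2$, the class $\mathcal S_{m,d}$ of *$m$-draw SRs* consists of the proper SRs of the form
$$S(P,y)=\mathbb E\,s(X_1,\dots,X_m,y),\qquad X_1,\dots,X_m\overset{\text{iid}}{\sim}P,$$
where $s$ is measurable and $s^2$ is Gaussian-integrable.

The class $\mathcal S_{2,d}$ contains the Energy Score, the Variogram Score, and every Kernel Score satisfying the integrability condition. It is closed under patching and positive sums. It also contains the regression loss
$$S_{\rm reg}(P,y)=|\mathbb EX-y|^2=\mathbb E\,(X_1-y)^\top(X_2-y).$$
Averaging a two-draw estimate over a larger ensemble reduces simulation noise but leaves the SR unchanged. Thus $m$ counts the draws that interact within one term.

### 2.2 Prequential training

Given a record $y_0,\dots,y_T$ and one-step forecasts $P^\theta(\cdot\mid y_t)$, prequential training minimizes
$$\mathcal L_T(\theta)=\frac1T\sum_{t=0}^{T-1}S\big(P^\theta(\cdot\mid y_t),y_{t+1}\big).\tag{1}$$
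This is the objective of Pacchiardi et al. (2024) with window and lead time equal to one. The same $S$ is applied at every step, so it sees the current state only through the forecast.

## 3 Efficiency limits of prequential SR minimization

### 3.1 Worst-case efficiency

An *innovation family of order $r\ge1$* is a family of probability densities $p_\theta$ on $\mathbb R^d$, for $\theta$ near $0$, with
$$p_0=\varphi_d,\qquad \partial_\theta p_\theta(z)\big|_{\theta=0}=h_r(z_1)\varphi_d(z).$$
We require $p_\theta$ and its first three $\theta$-derivatives to be bounded by a fixed element of $\mathcal G$.

The mean family $N(\theta e_1,I)$ has order $1$. The variance family $N(0,I+\sqrt2\,\theta e_1e_1^\top)$ has order $2$. For any $r$, one can take $p_\theta(z)=\varphi_d(z)\{\cos(\theta/2)+\sin(\theta/2)h_r(z_1)\}^2$. Our results depend on the family only through $r$.

**Definition 2.** Fix $\kappa>1$ and put $\varepsilon=1/\kappa$. A *regime* is a pair $g=(\mu,A)$, where $\mu\in\mathbb R^d$ and $A$ is a $d\times d$ matrix with $\varepsilon I\le AA^\top\le I$. Let $P_g^\theta$ be the law of $\mu+AZ$ for $Z\sim p_\theta$. A *regime model* consists of finitely many regimes $g_j$ and a partition of $\mathbb R^d$ into Borel sets $\mathcal Y_j$ of positive Lebesgue measure, with
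$$P^\theta(\cdot\mid y)=P_{g_j}^\theta\qquad\text{for }y\in\mathcal Y_j.$$
The data follow this Markov kernel with $\theta=0$.

These models are favourable to learning. They are well specified, they mix geometrically, and only one scalar is unknown. The Fisher information per observation is $1$ in all of them.

For $S\in\mathcal S_{m,d}$, define the gradient, its variance and the curvature by
$$\psi_g(y)=\partial_\theta S(P_g^\theta,y)\big|_{0},\qquad V(g)=\mathbb E_{P_g^0}\psi_g^2,\qquad J(g)=\partial_\theta^2S(P_g^\theta,P_g^0)\big|_{0}.$$
Let $\pi_j$ be the stationary probability of $\mathcal Y_j$, and put
$$\sigma^2=\frac{\sum_j\pi_jV(g_j)}{\big(\sum_j\pi_jJ(g_j)\big)^2},\tag{2}$$
with $\sigma^2=\infty$ if the denominator vanishes. This is the usual sandwich variance.

**Proposition 3.** *If $\sigma^2<\infty$, there is a neighbourhood of $0$ on which $\mathcal L_T$ has a unique minimizer $\hat\theta_T$ with probability tending to one, and $\sqrt T\,\hat\theta_T\to N(0,\sigma^2)$ in distribution.*

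Training with $S$ therefore needs a record $\sigma^2$ times as long as an efficient estimator does. The best guarantee available with $m$ draws is
$$\Lambda_r(m,d,\kappa)=\inf_{S\in\mathcal S_{m,d}}\ \sup_{\text{regime models}}\sigma^2 .$$
The SR in this infimum may be tuned to $r$, $d$ and $\kappa$.

### 3.2 Learning the conditional mean

Let $K(x)=(x+1)^2/(4x)$ denote the Kantorovich constant.

**Theorem 4.** *Let $r=1$, $m\ge2$ and $\kappa>1$. The regression loss has $\sigma^2\le K(\kappa)$ in every regime model, so $\Lambda_1(m,d,\kappa)\le K(\kappa)$. Moreover:*

1. *For every $d\ge4$, $\ \Lambda_1(2,d,\kappa)=K(\kappa)$.*
2. *For every $d\ge3m-2$, $\ \Lambda_1(m,d,\kappa)\ge K(\kappa)/(m-1)^2$.*
3. *For every fixed $m$ and $\kappa$, $\ \lim_{d\to\infty}\Lambda_1(m,d,\kappa)=K(\kappa)$.*

In the mean family, the forecast has the correct conditional covariance at every step. The logarithmic score uses it and achieves $\sigma^2=1$, whereas the regression loss ignores it. Parts 1 and 3 say that, in the worst case, an SR computed from draws gains nothing from it either.

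### 3.3 The exact order for any number of draws

For $1\le n\le d$, let $\operatorname{vol}(x_0,\dots,x_n)=\det(E^\top E)^{1/2}$, where $E$ has columns $x_1-x_0,\dots,x_n-x_0$. This is $n!$ times the volume of the simplex with these vertices. Define the *Simplex Score*
$$S^\triangle_n(P,y)=(n+1)\,\mathbb E\log\operatorname{vol}(X_1,\dots,X_n,y)-n\,\mathbb E\log\operatorname{vol}(X_0,\dots,X_n),\tag{3}$$
where the $X_i$ are independent draws from $P$. It uses $n+1$ draws.

**Theorem 5.** *Let $d,r\ge1$, $m\ge2$ and $\kappa\ge2$, and put $\alpha=(d+1-m)/2$. Up to positive factors depending only on $d$, $m$ and $r$,*
$$\Lambda_r(m,d,\kappa)\asymp\begin{cases}\kappa^r,& r<\alpha,\\ \kappa^r/\log\kappa,& r=\alpha,\\ \kappa^\alpha,&0<\alpha<r,\\ 1,&\alpha\le0.\end{cases}$$
*The score $S_n^\triangle$ with $n=\min\{m-1,d\}$ is proper and attains these orders for all $r$ and $\kappa$.*

Additional draws do not change the order while $m<d+1-2r$. At $m=d+1-2r$ they save a logarithm. After that, each draw lowers the exponent by $1/2$ until it reaches zero. In particular, $\Lambda_1(2,3,\kappa)\asymp\kappa/\log\kappa$, so the condition $d\ge4$ in Theorem 4 cannot be weakened.

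Both theorems remain true if the infimum is restricted to strictly proper SRs (Appendix A.7).

### 3.4 Outline of the proofs

Let $J_-$ and $J_+$ be the infimum and supremum of $J(g)$ over all regimes. All regimes are equally informative, but the objective (1) weights them by their curvatures. The next lemma gives the cost of unequal weights.

**Lemma 6.** *For every $S\in\mathcal S_{m,d}$, the supremum of $\sigma^2$ over models with two regimes is at least $K(J_+/J_-)$. It is infinite if $J_-=0$ or $J_+=\infty$.*

It remains to show that no $m$-draw SR can equalize its curvatures. Propriety reduces the $m+1$ arguments of $s$ to $m$. Averaging over means and rotations then leaves only the Gram matrix of $m-1$ Gaussian vectors. The laws of this Gram matrix under different covariances satisfy exact linear relations, and every score must respect them.

For Theorem 4, the relations come from polynomial interpolation. Part 3 also uses a growth bound for proper $m$-draw SRs, which forces the limiting polynomial to be affine. For Theorem 5, we represent a mixture of covariances with one very thin direction as a signed mixture of covariances that are rarely thin.

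## 4 Related works

The sandwich variance of minimum score estimators is standard (Dawid et al., 2016). Briol et al. (2019) compute it for Gaussian kernels in isotropic Gaussian location and scale models, and study the effect of the bandwidth. Koehler et al. (2022) compare score matching with maximum likelihood. Kunkel et al. (2026) obtain nonparametric minimax rates for distributional regression under Fourier score divergences. These works analyse given families of scores, whereas our lower bounds range over all scores with a given number of draws. The Kantorovich bound for least squares, which is the upper bound in Theorem 4, is classical (Bloomfield and Watson, 1975).

Closest in motivation are Bolin and Wallin (2023). They show that averages of common univariate SRs weight observations unequally when the predictive scale varies, and they propose locally scale invariant scores. Our $J$ is a multivariate analogue of their scale function. Our results quantify how far from constant it must be for an $m$-draw SR.

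Scores that are unbiased for finite ensembles are called fair in meteorology (Ferro, 2014). On finite outcome spaces, Frongillo et al. (2022) identify the number of draws with the polynomial degree of the loss, and Lemma 7 below follows this viewpoint. Leutbecher and Baran (2024) derive a logarithmic score that is fair for Gaussian ensembles with at least $d+3$ members.

For $n=1$, the score (3) is the known logarithmic energy score (see Kunkel et al., 2026). Pronzato et al. (2018) build divergences from expected *squared* simplex volumes, which depend only on the first two moments. Our proof of propriety conditions on all but two points. This device is familiar from log-concave polynomials, where Anari et al. (2019) prove related results for powers of determinants.

Eldan (2011) hides a thin direction by a random rotation and passes to Gram matrices to prove a lower bound for inverse covariance estimation. We use the same reduction. Since $s$ may be arbitrarily large, closeness of the Gram laws is not enough here, and we need exact identities. The inversion formula in Lemma 12 is the integer case of Gårding's (1947) fractional integration on the cone of positive definite matrices.

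## 5 Examples

### 5.1 A four-dimensional model

For the most common scores, the obstruction in Theorem 4 can be checked by hand. Take the mean family and two regimes with $\mu_j=0$ and $A_j=\Sigma_j^{1/2}$, where
$$\Sigma_1=\operatorname{diag}(\varepsilon,1,1,1),\qquad\Sigma_2=\operatorname{diag}(1,\varepsilon,\varepsilon,\varepsilon).$$
For the Kernel Score with kernel $\exp\{-|x-y|^2/(2\gamma^2)\}$, a Gaussian integral gives
$$J(g_j)=\frac{2(\Sigma_j)_{11}}{\gamma^2+2(\Sigma_j)_{11}}\det\Big(I+\frac{2\Sigma_j}{\gamma^2}\Big)^{-1/2}=\frac{2\gamma^4\,(\Sigma_j)_{11}}{(\gamma^2+2)^{3/2}(\gamma^2+2\varepsilon)^{3/2}}.$$
Thus $J(g_2)=\kappa J(g_1)$ for every bandwidth. The same holds for positive mixtures of these scores, which include the Energy Score and the Energy-Kernel Score up to terms not involving the forecast.

Choose the partition so that $\pi_1=\kappa/(\kappa+1)$. By the proof of Lemma 6, all these scores have $\sigma^2\ge K(\kappa)$ on this one model. If the conditional standard deviations range over a factor of ten, each needs more than $25$ times as much data as maximum likelihood.

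### 5.2 Orders in dimension eight

The Lorenz96 experiment of Pacchiardi et al. (2024) has $d=8$. For regime models of this dimension, Theorem 5 gives the following orders.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $r=1$ (mean) | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa/\log\kappa$ | $\kappa^{1/2}$ | $1$ |
| $r=2$ (variance) | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ | $\kappa^2/\log\kappa$ | $\kappa^{3/2}$ | $\kappa$ | $\kappa^{1/2}$ | $1$ |
| $r=3$ (skewness) | $\kappa^3$ | $\kappa^3/\log\kappa$ | $\kappa^{5/2}$ | $\kappa^2$ | $\kappa^{3/2}$ | $\kappa$ | $\kappa^{1/2}$ | $1$ |
| $r\ge4$ | $\kappa^{7/2}$ | $\kappa^3$ | $\kappa^{5/2}$ | $\kappa^2$ | $\kappa^{3/2}$ | $\kappa$ | $\kappa^{1/2}$ | $1$ |

## 6 Conclusions

When the forecast covariance depends on the state, prequential training from few draws has a statistical cost that no choice of proper SR removes. For the conditional mean in our models, the best two-draw guarantee in dimension at least four is that of regression. A better order in $\kappa$ requires at least $d-1$ interacting draws.

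The results have several limitations. First, they are asymptotic worst-case statements about the exact minimizer of (1), and they do not account for simulation noise in the optimizer. The hard model may depend on the score. Second, the constants in Theorem 5 depend on the dimension, and Part 3 of Theorem 4 comes without a rate. The optimum when $m$, $d$ and $\kappa$ grow together is not determined. Third, we prove propriety of the Simplex Score only on $\mathcal P$, which excludes generators without a density. Finally, the lower bounds do not cover objectives that take the past state as a separate input, for example to whiten the outcome. They suggest that this is where a substantial improvement with few draws should be sought.

## Appendix A. Proofs of theoretical results

### A.1 The entropy of an $m$-draw SR

Let $H(P)=S(P,P)$, and let $\mathcal G_0$ be the set of elements of $\mathcal G$ with integral zero. Put $f_g=\partial_\theta P_g^\theta|_0\in\mathcal G_0$. From now on, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors.

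**Lemma 7.** *Let $S\in\mathcal S_{m,d}$. There is a symmetric Gaussian-integrable function $u$ on $(\mathbb R^d)^m$ such that, for $P,Q\in\mathcal P$,*
$$H(P)=\int u\,dP^{\otimes m},\qquad S(P,Q)=H(P)+H'(P)[Q-P].\tag{4}$$
*For $P\in\mathcal P$, the form*
$$B_P(\nu,\nu')=-H''(P)[\nu,\nu']=-m(m-1)\int u\,d(\nu\otimes\nu'\otimes P^{\otimes(m-2)})$$
*is positive semidefinite on $\mathcal G_0$. For every regime $g=(\mu,A)$, the gradient $\psi_g$ has mean zero under $P_g^0$, and*
$$J(g)=B_{P_g^0}(f_g,f_g)=-\mathbb E\big[\psi_g(\mu+AZ)\,h_r(e_1^\top Z)\big],\qquad V(g)\ge J(g)^2.\tag{5}$$

*Proof.* We may assume that $s$ is symmetric in its first $m$ arguments. Let $\mathcal T(\nu_1,\dots,\nu_m;\nu_0)$ be its integral against a product of elements of $\mathcal G$.

Fix $P\in\mathcal P$ and a nonzero $\nu\in\mathcal G_0$. For $t\in(0,1]$, put $P_t=(1-t)P+t|\nu|/\|\nu\|_1$. Then $P_t+\eta\nu\in\mathcal P$ for small $|\eta|$. By propriety, $\eta\mapsto S(P_t+\eta\nu,P_t)$ has derivative zero at $0$. Letting $t\to0$ gives
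$$\mathcal T(\nu,P,\dots,P;P)=0.\tag{6}$$

Take $\nu=P-\varphi_d$ and apply (6) at $\varphi_d+t\nu$ for $t\in[0,1]$. The coefficient of $t^m$ gives $\mathcal T(\nu,\dots,\nu;\nu)=0$. Expanding this identity expresses $H(P)$ as a linear combination of terms in which at least one of the $m+1$ arguments is $\varphi_d$. Integrate out those arguments, add dummy variables where needed, and symmetrize. This defines $u$ and proves the first identity in (4).

Polynomial identities on $\mathcal P$ extend to all elements of $\mathcal G$ of mass one, because each such element lies on a line through two points of $\mathcal P$. By (6), $H'(P)[\nu]=\mathcal T(P,\dots,P;\nu)$. This gives the second identity in (4).

The function $H$ is concave on $\mathcal P$, being an infimum of linear functions. Hence $B_{P_t}(\nu,\nu)\ge0$, and we let $t\to0$.

By (4),
$$\partial_\theta S(P_g^\theta,P_g^0)=B_{P_g^\theta}(\partial_\theta P_g^\theta,\,P_g^\theta-P_g^0).$$
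This vanishes at $\theta=0$, and its derivative there is $B_{P_g^0}(f_g,f_g)$. Also, $\int\psi_gf_g=\partial_\theta H'(P_g^\theta)[f_g]\big|_0=-J(g)$. The Cauchy–Schwarz inequality then gives $V\ge J^2$. ∎

### A.2 Proofs of Proposition 3 and Lemma 6

*Proof of Proposition 3.* The regimes form a finite Markov chain with positive transition probabilities. The outcomes following successive visits to regime $j$ are independent with law $P^0_{g_j}$.

The first three $\theta$-derivatives of $S(P_{g_j}^\theta,y)$ are bounded by $C\int|s(x,y)|e^{-c|x|^2}dx$, which is square-integrable under $P_{g_j}^0$. The martingale central limit theorem and the law of large numbers therefore give
$$\sqrt T\mathcal L_T'(0)\to N\Big(0,\sum_j\pi_jV(g_j)\Big),\qquad\mathcal L_T''(0)\to\sum_j\pi_jJ(g_j)>0.$$
They also show that $\sup_\theta|\mathcal L_T'''(\theta)|$ is eventually bounded by a constant. Thus $\mathcal L_T$ is eventually strongly convex on a fixed neighbourhood of $0$. A Taylor expansion of $\mathcal L_T'$ finishes the proof. ∎

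*Proof of Lemma 6.* Take any regimes $g_1,g_2$, and let $\mathcal Y_1=\{y:e_1^\top y\le c\}$. With $F_j=P_{g_j}^0(\mathcal Y_1)$, we have $\pi_1=F_2/(F_2+1-F_1)$. This takes every value in $(0,1)$ as $c$ varies.

Write $J_j=J(g_j)$. By (5),
$$\sigma^2\ge\frac{\pi_1J_1^2+\pi_2J_2^2}{(\pi_1J_1+\pi_2J_2)^2}.$$
If both curvatures are positive, the choice $\pi_1=J_2/(J_1+J_2)$ makes the right side equal to $K(J_2/J_1)$. If $J_1=0$, then $\sigma^2\ge1/\pi_2$, which is unbounded. Now take the supremum over $g_1,g_2$. ∎

In the lower bounds we may therefore assume $0<J_-\le J_+<\infty$.

### A.3 Averaging over means and rotations

In Appendices A.3–A.5, $n=m-1\le d$. Call a smooth function *moderate* if it and each of its derivatives are $O(e^{\eta|x|^2})$ for every $\eta>0$. For a moderate $w$ on $(\mathbb R^d)^m$ and a matrix $C\ge0$, put
$$w^C(\mu)=\mathbb E\,w(\mu+C^{1/2}Z_1,\dots,\mu+C^{1/2}Z_m).$$

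Let $u_\varepsilon$ be the convolution of $u$ with $N(0,\varepsilon I)$ in all $m$ arguments. It is moderate, because $u$ is Gaussian-integrable and $|x-y|^2/(2\varepsilon)+\eta|x|^2$ is a positive definite form in $(x,y)$.

Write $\partial_{i,v}$ for the derivative in direction $v$ in the $i$-th argument. For $\varepsilon I\le\Sigma\le I$, define
$$F(\mu,\Sigma,v)=-\frac{m(m-1)}{r!}\big(\partial_{1,v}^r\partial_{2,v}^ru_\varepsilon\big)^{\Sigma-\varepsilon I}(\mu).\tag{7}$$
If $\Sigma=AA^\top$ and $v=Ae_1$, then $f_g=(r!)^{-1/2}(v^\top\nabla_\mu)^rN(\mu,\Sigma)$, so $F(\mu,\Sigma,v)=J(\mu,A)$ by (5). Every $v$ with $v^\top\Sigma^{-1}v=1$ arises in this way. By homogeneity in $v$,
$$J_-\,(v^\top\Sigma^{-1}v)^r\le F(\mu,\Sigma,v)\le J_+\,(v^\top\Sigma^{-1}v)^r.\tag{8}$$

Let $R$ be a uniformly distributed orthogonal matrix. For $0\le C\le LI$, put $C_R=RCR^\top$ and
$$\mathcal A_Lw(C)=\mathbb E\,w^{C_R}(M),\qquad M\mid R\sim N\big(0,(LI-C_R)/m\big).$$
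Below, $G$ is a $d\times n$ matrix of independent standard Gaussians, and $U$ is a uniformly distributed $d\times n$ matrix with orthonormal columns.

**Lemma 8.** *For moderate $w$ and $L>0$, there is a function $\omega$ on the positive semidefinite $n\times n$ matrices, with $\omega(W)=O(e^{\eta\operatorname{tr}W})$ for every $\eta>0$, such that*
$$\mathcal A_Lw(C)=\mathbb E\,\omega(G^\top CG)\qquad\text{for all }0\le C\le LI.$$

*Proof.* Arrange the $m$ arguments of $w$ as the columns of a matrix, and write it as $\bar X\mathbf 1^\top+\Xi O^\top$. Here $O$ is a fixed $m\times n$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$.

Given $R$, the average $\bar X$ has law $N(0,LI/m)$ and is independent of $\Xi$, which is distributed as $RC^{1/2}G$. So $\bar X$ is independent of $\Xi$ unconditionally, and its law does not involve $C$. The law of $\Xi$ is invariant under rotations on the left, so it equals that of $U(G^\top CG)^{1/2}$ with $U$ independent of $G$. Take $\omega(W)=\mathbb E\,w(\bar X\mathbf 1^\top+UW^{1/2}O^\top)$. ∎

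### A.4 Proof of Theorem 4

Throughout this section $r=1$.

#### A.4.1 The regression loss

With $\Sigma=AA^\top$ and $v=Ae_1$, the regression loss has $J=2|v|^2$ and $V=4v^\top\Sigma v$. Since $\Sigma+\varepsilon\Sigma^{-1}\le(1+\varepsilon)I$ and $v^\top\Sigma^{-1}v=1$, we have $v^\top\Sigma v\le(1+\varepsilon)|v|^2-\varepsilon$. Putting $x=\sum_j\pi_j|A_je_1|^2$ gives
$$\sigma^2\le\frac{(1+\varepsilon)x-\varepsilon}{x^2}\le\frac{(1+\varepsilon)^2}{4\varepsilon}=K(\kappa).$$

#### A.4.2 Growth of the entropy

Write $H(\mu,\Sigma)$ for the entropy of $N(\mu,\Sigma)$.

**Lemma 9.** *There is a constant $c_m$, depending only on $m$, with the following property. Put $c_*=c_m\kappa J_+$. For all $\mu$, all $\varepsilon I\le\Sigma\le I$ and all $\Delta\ge0$,*
$$0\le H(\mu,\Sigma+\Delta)-\mathbb E\,H(\mu+\Delta^{1/2}Z,\Sigma)\le c_*\operatorname{tr}\Delta.$$

*Proof.* Let $Q_x=N(x,\Sigma)$, $\nu=Q_y-Q_x$ and $D(x,y)=S(Q_x,Q_y)-H(Q_y)$. By (4) and Taylor's formula,
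$$D(x,y)=\int_0^1(1-t)B_{Q_x+t\nu}(\nu,\nu)\,dt.$$
The function $t\mapsto B_{Q_x+t\nu}(\nu,\nu)$ is a polynomial of degree at most $m-2$ that is nonnegative on $[0,1]$. Equivalence of norms on polynomials of this degree gives $B_{Q_x}(\nu,\nu)\le c_mD(x,y)$.

The derivative of $D$ with respect to $x$ in a unit direction $v$ is $-B_{Q_x}(\partial_vQ_x,\nu)$. By Cauchy–Schwarz and (8), its square is at most $\kappa J_+c_mD(x,y)$. Hence $x\mapsto\sqrt{D(x,y)+\eta}$ is $\sqrt{c_*}$-Lipschitz for every $\eta>0$. Since $D(y,y)=0$, we get $D(x,y)\le c_*|x-y|^2$.

Now let $Y\sim N(\mu,\Delta)$ and $\bar Q=\mathbb EQ_Y=N(\mu,\Sigma+\Delta)$. Propriety gives
$$\mathbb EH(Q_Y)\le H(\bar Q)\le S(Q_\mu,\bar Q)=\mathbb EH(Q_Y)+\mathbb ED(\mu,Y).$$
The last term is at most $c_*\operatorname{tr}\Delta$. ∎

For the rest of this section, take
$$w(x_1,\dots,x_m)=u_\varepsilon(x_1,\dots,x_m)-u_\varepsilon(x_1,\dots,x_1).$$
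Then $w^C(\mu)=H(\mu,\varepsilon I+C)-\mathbb EH(\mu+C^{1/2}Z,\varepsilon I)$. By Lemma 9,
$$0\le w^C(\mu)\le c_*\operatorname{tr}C\qquad\text{for all }\mu.\tag{9}$$
For $t\in[\varepsilon,L]^d$, define the averaged entropy
$$\bar H_L(t)=\mathcal A_Lw\big(\operatorname{diag}(t_1-\varepsilon,\dots,t_d-\varepsilon)\big).$$
It is symmetric in $t$ and continuously differentiable up to the boundary.

**Lemma 10.** *Fix $d$ and let $L\to\infty$. Uniformly in $t\in[\varepsilon,1]^d$,*
$$J_--o(1)\le2t_1\,\partial_1\bar H_L(t)\le J_++o(1).\tag{10}$$
*For fixed $t\in[\varepsilon,1]^d$ and any fixed $t'\ge t$ coordinatewise,*
$$-o(1)\le\bar H_L(t')-\bar H_L(t)\le c_*\sum_j(t_j'-t_j)+o(1).\tag{11}$$

*Proof.* The derivative of $w^C$ with respect to $C$ in direction $vv^\top$ is $\frac12\sum_i(\partial_{i,v}^2w)^C$. Its second derivative with respect to $\mu$ in direction $v$ is $\sum_{i,j}(\partial_{i,v}\partial_{j,v}w)^C$. The term subtracted in the definition of $w$ involves only $x_1$, so (7) gives
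$$2\,\partial_Cw^C[vv^\top]-\partial_v^2w^C=F(\cdot,\varepsilon I+C,v).$$
Differentiate $\bar H_L$, including the dependence of the law of $M$ on $t_1$. With $v=Re_1$, we obtain
$$2\partial_1\bar H_L(t)=\mathbb E\,F(M,\varepsilon I+C_R,v)+(1-1/m)\,\mathbb E\,\partial_v^2w^{C_R}(M).$$
By (8), the first term lies in $[J_-/t_1,J_+/t_1]$. In the second term, move both derivatives onto the Gaussian density of $M$. The differentiated density has $L^1$ norm $O(1/L)$, and $w^{C_R}$ is bounded by (9). This proves (10).

For (11), put $\Delta=R\operatorname{diag}(t'-t)R^\top$. Lemma 9 shows that
$$w^{C_R+\Delta}(\mu)-\mathbb E_Z\,w^{C_R}(\mu+\Delta^{1/2}Z)\in[0,c_*\operatorname{tr}\Delta].$$
Average this over the random mean $M'$ used to define $\bar H_L(t')$. Given $R$, both $M'+\Delta^{1/2}Z$ and $M$ are centred Gaussians with covariance $LI/m+O(1)$. Their total variation distance tends to zero uniformly in $R$, and (9) gives (11). ∎

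#### A.4.3 Interpolation identities

For a list $\mathbf t$ of numbers, let $\mathbf t_{-a}$ be the list with two copies of $a$ removed.

**Lemma 11.** *Let $\mathbf t$ be a list of $d+2$ numbers in $[\varepsilon,L]$.*

*(a) Suppose it contains each of the distinct numbers $a_0,\dots,a_{n+1}$ at least twice. Then there is a polynomial $p$ of degree at most $n$ with $\bar H_L(\mathbf t_{-a_i})=p(a_i)$ for all $i$.*

*(b) Suppose it contains each of the distinct numbers $a_0,\dots,a_n$ at least three times. Order $\mathbf t_{-a_i}$ so that its first entry is $a_i$. Then there is a polynomial $q$ of degree at most $n-1$ with $\partial_1\bar H_L(\mathbf t_{-a_i})=q(a_i)$ for all $i$.*

*Proof.* By continuity, we may assume that all entries exceed $\varepsilon$. By Lemma 8, $\bar H_L(t)=\mathbb E\,\omega(G^\top CG)$ with $C=\operatorname{diag}(t_j-\varepsilon)$. If $G_1$ is the first row of $G$, then
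$$\partial_1\bar H_L(t)=\mathbb E\Big[\omega(G^\top CG)\,\frac{|G_1|^2-n}{2(t_1-\varepsilon)}\Big].$$
Each claim says that a divided difference vanishes. That divided difference is the integral of $\omega$ against a finite signed measure which does not depend on $\omega$. By uniqueness of Laplace transforms, it suffices to treat $\omega(W)=\exp\{-\operatorname{tr}(\Theta W)/2\}$ with $\Theta\ge0$.

For this $\omega$,
$$\mathbb E\,\omega(G^\top CG)=\prod_{j=1}^d\delta(t_j)^{-1/2},\qquad\delta(a)=\det\big(I_n+(a-\varepsilon)\Theta\big),$$
and $\delta$ is a polynomial of degree at most $n$. Let $\Pi$ be the product of $\delta^{-1/2}$ over the full list $\mathbf t$. The values in (a) are $\Pi\,\delta(a_i)$, and those in (b) are $-\Pi\,\delta'(a_i)/2$. ∎

#### A.4.4 Parts 1 and 2

Let $d\ge3m-2$, so that $d+2\ge3(n+1)$. Take the Chebyshev nodes
$$a_i=\frac{1+\varepsilon}2+\frac{1-\varepsilon}2\cos\frac{i\pi}n,\qquad i=0,\dots,n.$$
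Apply Lemma 11(b) to a list containing three copies of each node, padded with ones. The polynomial $p(a)=2aq(a)$ has degree at most $n$ and vanishes at $0$. By (10), each $p(a_i)$ lies in $[J_--o(1),J_++o(1)]$.

Let $\ell_i$ be the Lagrange polynomials of the nodes, and define $\vartheta>0$ by $\cosh\vartheta=(\kappa+1)/(\kappa-1)$. The numbers $\ell_i(0)$ alternate in sign. Interpolating the Chebyshev polynomial of degree $n$ therefore gives $\sum_i|\ell_i(0)|=\cosh(n\vartheta)$.

Now interpolate $p-(J_++J_-)/2$, evaluate at $0$, and let $L\to\infty$. This gives
$$J_++J_-\le(J_+-J_-)\cosh(n\vartheta).$$
Using $\tanh(n\vartheta)\le n\tanh\vartheta$, we conclude that
$$K(J_+/J_-)=\Big\{1-\Big(\frac{J_+-J_-}{J_++J_-}\Big)^2\Big\}^{-1}\ge\coth^2(n\vartheta)\ge\frac{\coth^2\vartheta}{n^2}=\frac{K(\kappa)}{n^2}.$$
Lemma 6 proves Part 2. Part 1 is the case $m=2$, combined with Appendix A.4.1. ∎

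#### A.4.5 Part 3

Suppose the claim fails. By Lemma 6, there are dimensions $d\to\infty$ and scores in $\mathcal S_{m,d}$, rescaled so that $J_+=1$, for which $J_-\to j_*>\varepsilon$.

For each such $d$, let $\bar H$ be a pointwise cluster point of $\bar H_L$ as $L\to\infty$. It exists by (9) and Tychonoff's theorem. It is symmetric and satisfies Lemma 11(a). For a list $\mathbf b$ of $d-2$ numbers in $[\varepsilon,1]$ and any $a\ge\varepsilon$, put
$$\Gamma(a;\mathbf b)=\bar H(a,a,\mathbf b)-\bar H(\varepsilon,\varepsilon,\mathbf b).$$
By (11) and the integrated form of (10),
$$0\le\Gamma(a;\mathbf b)\le2c_m\kappa(a-\varepsilon)\qquad(a\ge\varepsilon),\tag{12}$$
$$J_-\log(a'/a)\le\Gamma(a';\mathbf b)-\Gamma(a;\mathbf b)\le\log(a'/a)\qquad(\varepsilon\le a<a'\le1).\tag{13}$$
The bound (12) does not depend on $d$.

Fix distinct $b_0,\dots,b_n\in[\varepsilon,1]$, with Lagrange polynomials $\ell_i$, and put $N=\lfloor d/2\rfloor-n-1$. Form a random list $\mathbf t$ of length $d$ as follows. Include each $b_i$ twice. Make $N$ independent uniform draws from $\{b_0,\dots,b_n\}$ and include each of them twice. Add a single $1$ if $d$ is odd.

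For $a\notin\{b_0,\dots,b_n\}$, Lemma 11(a) applied to $(a,a,\mathbf t)$ gives $\bar H(\mathbf t)=\sum_i\ell_i(a)\bar H(a,a,\mathbf t_{-b_i})$. Since $\bar H(\mathbf t)=\bar H(b_i,b_i,\mathbf t_{-b_i})$ and $\sum_i\ell_i=1$, this reads
$$\sum_i\ell_i(a)\big\{\Gamma(a;\mathbf t_{-b_i})-\Gamma(b_i;\mathbf t_{-b_i})\big\}=0.\tag{14}$$
The identity is trivial when $a$ is one of the nodes.

We next compare the laws of the unordered lists $\mathbf t_{-b_i}$ and $\mathbf t_{-b_0}$. Let $X$ be the multinomial count vector of the $N$ draws, and let $\mathbf 1_i$ denote one extra count at $b_i$. After a common translation, their pair counts are $X+\mathbf 1_0$ and $X+\mathbf 1_i$. The law of $X+\mathbf 1_i$ has density $(n+1)x_i/(N+1)$ with respect to the multinomial law with $N+1$ draws. This density has mean $1$ and variance $n/(N+1)$. The two laws are therefore within $\sqrt{n/(N+1)}$ in total variation.

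Put $\Gamma_d(a)=\mathbb E\,\Gamma(a;\mathbf t_{-b_0})$. Taking expectations in (14) and using (12), we find that, for every fixed $a\ge\varepsilon$,
$$\Gamma_d(a)-\sum_i\ell_i(a)\Gamma_d(b_i)\to0.$$
Along a subsequence, the numbers $\Gamma_d(b_i)$ converge. Then $\Gamma_d$ converges pointwise on $[\varepsilon,\infty)$ to a polynomial. By (12), this polynomial has the form $\lambda(a-\varepsilon)$.

By (13), $j_*/a\le\lambda\le1/a$ for all $a\in[\varepsilon,1]$. Taking $a=\varepsilon$ on the left and $a=1$ on the right gives $j_*\le\varepsilon$, a contradiction. ∎

### A.5 The lower bound in Theorem 5

For $\alpha\le0$, Lemma 6 gives $\Lambda_r\ge1$. Assume now that $1\le n=m-1\le d-1$, so $\alpha=(d-n)/2>0$. Define
$$\mathcal I(\kappa)=\int_0^1(1+\kappa\tau)^{-r}\tau^{\alpha-1}d\tau.$$
Splitting the integral at $1/\kappa$ shows that $1/\mathcal I(\kappa)$ has the order stated in Theorem 5.

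#### A.5.1 Two measures with the same corner

**Lemma 12.** *There are a probability measure $\nu_1$ and a finite signed measure $\nu_2$ on the $d\times d$ matrices $0\le C\le I$, both invariant under orthogonal conjugation, such that:*

1. *$\nu_1$ is concentrated on singular matrices;*
2. *$\nu_1$ and $\nu_2$ have the same image under the map taking $C$ to its upper left $n\times n$ block;*
3. *the image of $|\nu_2|$ under $\lambda_{\min}$ is at most $C_{d,n}\,\tau^{\alpha-1}d\tau$ on $[0,1]$.*

*Proof.* We use two standard changes of variables (Anderson, 2003, Section 13.3).

- For $N\ge q$, the map $Y\mapsto W=Y^\top Y$ takes Lebesgue measure on $N\times q$ matrices to a constant multiple of $\det(W)^{(N-q-1)/2}dW$ on $W>0$.
- If a random symmetric matrix has a density that depends only on its eigenvalues, then the density of its ordered eigenvalues is proportional to that function times $\prod_{i<j}|\lambda_i-\lambda_j|$.

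Write $\det_+$ for the determinant on positive definite matrices, extended by zero. Fix an integer $\beta$ that is sufficiently large in terms of $d$.

*Step 1: the measure $\nu_1$.* Let $X$ be a $d\times(d-1)$ matrix with density proportional to $\det_+(I-X^\top X)^{\beta-\alpha}$. Let $\nu_1$ be the law of $XX^\top$. It is invariant and has property 1.

Split $X$ into its first $n$ rows $X_1$ and the remaining rows $X_2$. The substitution $X_2=X_2'(I-X_1^\top X_1)^{1/2}$ shows that $X_1$ has density proportional to $\det_+(I-X_1X_1^\top)^\beta$. So the block $X_1X_1^\top$ has eigenvalue density proportional to
$$\prod_i\lambda_i^{\alpha-1}(1-\lambda_i)^\beta\prod_{i<j}|\lambda_i-\lambda_j|.$$
If $n=1$, let $\nu_2$ be the law of $\lambda_1I_d$, and the lemma follows. Assume from now on that $q=n-1\ge1$.

*Step 2: separating the smallest eigenvalue.* Call the smallest eigenvalue $\tau$, and write the others as $\tau+(1-\tau)x_i$ for $i=1,\dots,q$. For positive definite $q\times q$ matrices $W$, put
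$$k_\tau(W)=\det\big(\tau I+(1-\tau)W\big)^{\alpha-1}\,\det(W)\,{\det}_+(I-W)^\beta.$$
The density of $(\tau,x)$ is proportional to
$$\tau^{\alpha-1}(1-\tau)^{b}\,k_\tau(\operatorname{diag}x)\prod_{i<j}|x_i-x_j|$$
for some $b\ge0$. Apply the two changes of variables with $N=n=q+1$, for which the power of the determinant is zero. By orthogonal invariance, the block has the law of $\tau I_n+(1-\tau)YY^\top$, where $Y$ is $n\times q$ and $(\tau,Y)$ has density
$$c\,\tau^{\alpha-1}(1-\tau)^b\,k_\tau(Y^\top Y).\tag{15}$$

*Step 3: adding rows to $Y$.* Let $l=\lceil\alpha\rceil$. Let $\partial$ be the symmetric matrix of operators with diagonal entries $\partial/\partial W_{ii}$ and off-diagonal entries $\frac12\partial/\partial W_{ij}$. Define
$$\tilde k_\tau=\pi^{-ql}\det(-\partial)^lk_\tau.$$
We claim that, for $W>0$,
$$\int_{\mathbb R^{2l\times q}}\tilde k_\tau(W+Y_2^\top Y_2)\,dY_2=k_\tau(W).\tag{16}$$

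First replace $k_\tau$ by $e^{-\operatorname{tr}(\Theta W)}$, where $\Theta$ is complex symmetric with real part $I$. The operator $\det(-\partial)^l$ multiplies this function by $\det(\Theta)^l$. The Gaussian integral multiplies it by $\pi^{ql}\det(\Theta)^{-l}$. So the identity holds for these exponentials.

For a fixed $W>0$, the function $k_\tau$ agrees near $\{W':W'\ge W\}$ with a compactly supported $C^{\beta-1}$ function on the symmetric matrices. Multiply that function by $e^{\operatorname{tr}W'}$ and apply Fourier inversion. This writes it as a superposition of the exponentials above. For large $\beta$, the superposition remains absolutely convergent after $ql$ derivatives. Fubini's theorem proves (16).

*Step 4: a uniform bound.* We claim that
$$\det(W)^l\,|\tilde k_\tau(W)|\le C_{d,n}\qquad(0<W<I,\ 0<\tau<1).\tag{17}$$
By the chain rule, $\det(W)^l\det(-\partial)^lk_\tau(W)$ is obtained by applying $\det(-\partial_E)^l$, at $E=0$, to $k_\tau(W+W^{1/2}EW^{1/2})$.

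Put $W_\tau=\tau I+(1-\tau)W$ and $D=\{(1-\tau)WW_\tau^{-1}\}^{1/2}$. For $E$ near $0$, the function being differentiated equals
$$\det(W_\tau)^{\alpha-1}\det(W)\cdot\det(I+DED)^{\alpha-1}\det(I+E)\det(I-W-W^{1/2}EW^{1/2})^\beta.$$
The factor before the dot is at most $1$, because $W\le W_\tau\le I$ and $\alpha>0$. The other factors have uniformly bounded derivatives at $E=0$, because $0\le D\le I$ and $\beta$ is an integer. This proves (17).

*Step 5: the measure $\nu_2$.* On pairs $(\tau,\tilde Y)$, with $\tilde Y$ of size $(n+2l)\times q$, consider the signed density
$$c\,\tau^{\alpha-1}(1-\tau)^b\,\tilde k_\tau(\tilde Y^\top\tilde Y).$$
It vanishes unless $\tilde Y^\top\tilde Y\le I$. The first change of variables, with $N=n+2l$, produces the factor $\det(W)^l$. By (17), $\int|\tilde k_\tau(\tilde Y^\top\tilde Y)|\,d\tilde Y$ is therefore bounded uniformly in $\tau$.

Since $n+2l\ge d$, we can let $Y'$ be the first $d$ rows of $\tilde Y$. Define $\nu_2$ as the image of the signed density under
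$$C=\tau I_d+(1-\tau)Y'Y'^\top.$$
This measure is invariant and is carried by $0\le C\le I$. Because $q<d$, we have $\lambda_{\min}(C)=\tau$, which gives property 3. By (16), integrating out the last $2l$ rows of $\tilde Y$ recovers (15), which gives property 2. ∎

#### A.5.2 Comparing the curvatures

Take $w=-\frac{m(m-1)}{r!}\partial_{1,e_1}^r\partial_{2,e_1}^ru_\varepsilon$. For $0\le C\le I$, put
$$\Phi(C)=\mathcal A_1w\big((1-\varepsilon)C\big),\qquad\Sigma=\varepsilon I+(1-\varepsilon)C.$$
By (7), $\Phi(C)$ is an average of the values $F(M,R\Sigma R^\top,e_1)$. The vector $R^\top e_1$ is uniform on the sphere, so (8) gives
$$c_{d,r}\,J_-\,\lambda_{\min}(\Sigma)^{-r}\le\Phi(C)\le J_+\,\lambda_{\min}(\Sigma)^{-r}.\tag{18}$$

In Lemma 8, write $G=U(G^\top G)^{1/2}$, where the two factors are independent. This shows that $\Phi(C)=\mathbb E\,\Psi(U^\top CU)$ for a function $\Psi$ that is bounded on the $n\times n$ matrices between $0$ and $I$. By invariance and property 2 of Lemma 12, $\int\Phi\,d\nu_1=\int\Phi\,d\nu_2$.

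Properties 1 and 3, together with (18), now give
$$c_{d,r}J_-\kappa^r\le\int\Phi\,d\nu_1=\int\Phi\,d\nu_2\le C_{d,n}J_+\int_0^1\{\varepsilon+(1-\varepsilon)\tau\}^{-r}\tau^{\alpha-1}d\tau.$$
For $\kappa\ge2$, the last integral is at most $(2\kappa)^r\mathcal I(\kappa)$. Hence $J_+/J_-\ge c/\mathcal I(\kappa)$, where $c>0$ depends only on $d$, $m$ and $r$. Lemma 6 and the inequality $K(x)\ge x/4$ complete the proof. ∎

### A.6 The upper bound in Theorem 5

Here $n=\min\{m-1,d\}$.

**Lemma 13.** *The score $S_n^\triangle$ belongs to $\mathcal S_{n+1,d}$. When $d=n$, its curvature $J_*$ in the regime $(0,I)$ is positive for every $r$.*

*Proof.* The squared volume is a nonzero polynomial, so its logarithm is square-integrable against every Gaussian density. The score has the form (4) with $u=\log\operatorname{vol}$. It is therefore proper once we show that $B_P(\nu,\nu)\ge0$ for $\nu\in\mathcal G_0$.

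For $n=1$, use
$$-\log|x|=\frac12\int_0^\infty\big(e^{-t|x|^2}-e^{-t}\big)\frac{dt}t.$$
Gaussian kernels are strictly positive definite, so $B_P(\nu,\nu)>0$ for $\nu\ne0$. This proves both claims.

For $n\ge2$, fix affinely independent points $x_2,\dots,x_n$. Let $x^\perp$ be the component of $x-x_2$ orthogonal to their affine span, and put $\hat x=x^\perp/|x^\perp|$. Then
$$\log\operatorname{vol}(x,y,x_2,\dots,x_n)=\text{const}+\log|x^\perp|+\log|y^\perp|+\tfrac12\log\{1-(\hat x^\top\hat y)^2\}.$$
The first three terms integrate to zero against $\nu\otimes\nu$. Expanding the last logarithm, whose terms all have the same sign, gives
$$B_P(\nu,\nu)=n(n+1)\,\mathbb E_{X_2,\dots,X_n}\sum_{i\ge1}\frac1{2i}\Big\|\int\hat x^{\otimes2i}\,\nu(dx)\Big\|^2\ge0.$$

Suppose that $d=n$ and $J_*=0$. With $P=\varphi_n$ and $\nu=h_r(z_1)\varphi_n$, the term $i=1$ vanishes for almost every tuple $(x_2,\dots,x_n)$. By dominated convergence, it vanishes for every affinely independent tuple.

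Choose tuples spanning $\{z:z_1=b_1,\ z_2=b_2\}$, for arbitrary $b\in\mathbb R^2$. We find that the bounded function $k(z)=z_1^2/(z_1^2+z_2^2)$ on $\mathbb R^2$ satisfies $k*\partial_1^r\varphi_2=0$. Gaussian convolution is injective on tempered distributions, so $\partial_1^rk=0$. This is false, since $k(\cdot,1)$ is not a polynomial. ∎

#### A.6.1 Reduction to dimension $n$

Let $\psi_*$ and $V_*$ be the gradient and its variance for $d=n$ in the regime $(0,I)$.

Let $O$ be an orthonormal basis for the directions of a nondegenerate simplex in $\mathbb R^d$. Projecting the simplex by $U^\top$ multiplies its volume by $|\det(U^\top O)|$. The logarithm of this factor is integrable, and its law does not depend on $O$. Up to an additive constant, $S_n^\triangle$ is thus the average over $U$ of the $n$-dimensional Simplex Score of the projected forecast and outcome.

Fix $g=(\mu,A)$. Let $\rho$ be the length of the projection of $e_1$ onto the range of $A^\top U$. Choose an orthonormal basis $O_U$ of this range with $O_U^\top e_1=\rho e_1$. The vector $U^\top(\mu+Az)$ is an invertible affine function of $O_U^\top z$, and such a map changes log-volumes in $\mathbb R^n$ only by a constant.

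The map $z\mapsto O_U^\top z$ takes $\varphi_d$ to $\varphi_n$. By the Gaussian conditioning formula for Hermite polynomials, it takes $h_r(z_1)\varphi_d$ to $\rho^rh_r(z_1)\varphi_n$. Hence
$$\psi_g(\mu+Az)=\mathbb E_U\big[\rho^r\psi_*(O_U^\top z)\big].$$
Equation (5), the same conditioning formula, and Jensen's inequality give
$$J(g)=J_*\,\mathbb E\rho^{2r},\qquad V(g)\le V_*\,\mathbb E\rho^{2r}.$$
By (2), every regime model therefore satisfies
$$\sigma^2\le\frac{V_*}{J_*^2\,\inf_A\mathbb E\rho^{2r}}.\tag{19}$$
If $n=d$, then $\rho=1$, and the upper bound follows.

#### A.6.2 Bounding the projection

Suppose $n<d$. Let $\xi$ be the unit vector with $A^\top\xi=\lambda e_1$ and $\lambda>0$. Then $\lambda\ge\sqrt\varepsilon$. The squared distance $\tau$ from $\xi$ to the range of $U$ has law $\operatorname{Beta}(\alpha,n/2)$.

The normalized projection of $\xi$ onto that range is $x=\sqrt{1-\tau}\,\xi+\sqrt\tau\,\xi'$. Here $\xi'$ is a unit vector orthogonal to $\xi$, and its law given $\tau$ is symmetric. With conditional probability at least $1/2$, we have $e_1^\top A^\top\xi'\ge0$. On that event,
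$$\rho\ge\frac{e_1^\top A^\top x}{|A^\top x|}\ge\frac{\lambda\sqrt{1-\tau}}{\lambda+\sqrt\tau}\ge\frac{\sqrt{1-\tau}}{1+\sqrt{\kappa\tau}}.$$
Consequently,
$$\mathbb E\rho^{2r}\ge c\int_0^{1/2}(1+\kappa\tau)^{-r}\tau^{\alpha-1}d\tau\ge c\,2^{-\alpha}\mathcal I(\kappa),$$
where $c>0$ depends only on $d$, $n$ and $r$. Together with (19), this proves the upper bound. ∎

### A.7 Strictly proper scores

The lower bounds hold for all proper SRs, and hence for strictly proper ones. For the upper bounds, add $\eta$ times the Energy Score to the regression loss or the Simplex Score. The sum is strictly proper and uses no more draws.

For fixed $\kappa$, the original curvature is bounded away from zero over all regimes, and the addition cannot decrease it. The gradient variance of the Energy Score is bounded over all regimes, by translation invariance and compactness of the set of matrices $A$. So $\sqrt{V(g)}$ increases by $O(\eta)$ uniformly in $g$. Letting $\eta\to0$ recovers the same upper bounds on the infimum. ∎
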